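# The Limit Shape of the In-Sample SSD-Efficient Frontier of Portfolio Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine what happens to the whole set of second-order stochastic dominance (SSD)-efficient portfolios of a sample as its size $S$ grows. We assume i.i.d. elliptical returns with a density, a fixed number of risky assets, a riskless asset, no arbitrage, and no binding portfolio constraints. The true frontier is then a ray. The in-sample frontier converges to it if and only if the tails are rapidly varying. In each of the three extreme-value classes, under a mild restriction on the tail index, the rescaled frontier converges in distribution to an explicit random compact set. Its width does not shrink under power tails and is of order $(\log S)^{-1/2}$ under normality. Even without ellipticity, power tails in all directions make every portfolio with a positive expected excess return in-sample efficient for infinitely many $S$, almost surely.

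*Keywords:* stochastic dominance; portfolio theory; extreme values; random sets

## 1. Introduction

The tests of Post (2003) and Kuosmanen (2004) decide whether one given portfolio is SSD-efficient. Longarela (2016) described all the efficient portfolios at once by mixed-integer linear constraints. He noted that, when the states are equally weighted observations, these constraints deliver the *in-sample* frontier. The frontier has thereby become a computable estimator, and one may ask what it estimates.

The existing statistical theory concerns test statistics, either for one portfolio (Post 2003, Scaillet and Topaloglou 2010, Linton et al. 2014) or for the hypothesis that a smaller opportunity set spans a larger one (Arvanitis et al. 2019). It has long been understood that the left tail is troublesome. Kroll and Levy (1980) studied sampling errors in pairwise comparisons by simulation, and Davidson and Duclos (2013) showed that dominance cannot be inferred in the tails. The geometry of the frontier for a fixed distribution was studied by Dybvig and Ross (1982). We know of no limit theorem for the in-sample frontier as a set.

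This paper gives one for i.i.d. elliptical returns, with a riskless asset and no binding constraints. In this model every risk averter holds the tangency portfolio, so any width of the in-sample frontier is pure error. We show that the width vanishes exactly when the tails are rapidly varying, and we find the limit shape in each extreme-value class. Under Student returns the frontier converges in distribution to a random cone that is wider than a ray. Under normal returns, halving its width asymptotically requires raising the sample size to the fourth power. After rescaling, the limit is the same for all tails in the Gumbel class, and the chance that it contains a given point is the chance that a Gaussian random walk surrounds the origin.

We start from the known description of efficiency by tail averages (Ogryczak and Ruszczyński 2002, Kopa and Chovanec 2008). The convergence of the extreme observations is also classical (Eddy and Gale 1981, Berman 1992), as is the role of rapid variation for sample maxima (Gnedenko 1943). These results control a fixed number of worst outcomes, whereas the frontier depends on all $S$ ranks. Our main tasks are to control the remaining ranks uniformly, and to show that the frontier, which is not in general a continuous function of the data, passes to the limit.

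## 2. The Limit of the In-Sample Frontier

There are $N\ge2$ risky assets and a riskless one. Put $n=N-1$. The vector $X$ of excess returns has a finite mean $\mu\ne0$. We observe independent copies $X_1,\dots,X_S$, with average $\hat\mu$. A portfolio is a vector $w=(w_1,w_\perp)\in\mathbb R\times\mathbb R^n$ of risky holdings.

**Definition 1.** Portfolio $w$ is *in-sample SSD-efficient* if some $m\in\mathbb R^S_+$ satisfies

$$\frac1S\sum_s m_s=1,\qquad \sum_s m_sX_s=0,\qquad (m_r-m_s)(w\cdot X_r-w\cdot X_s)\le0\quad\text{for all } r,s. \tag{1}$$

These portfolios form a closed cone $C_S$.

Conditions (1) are the first-order and antimonotonicity conditions of Longarela (2016) when only the budget constraint binds. If the weights are confined to a polytope, the frontier agrees with $C_S$ in its interior. The conditions do not require gross returns to be nonnegative, and we do not impose this.

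Except in §3.2, returns are elliptical. After a linear change of weights,

$$X=\mu+Z,\qquad \mu=|\mu|e_1,$$

where $Z$ is spherically symmetric and has a density. Let $\omega\le\infty$ be the upper endpoint of $|Z|$. We assume $|\mu|<\omega$, which excludes arbitrage. A portfolio $w$ off the ray through $e_1$ is dominated by $|w|e_1$, and the true frontier is that ray (see Chamberlain 1983).

Write $H(t)=P(|Z|>t)$, $F(t)=P(Z_1>t)$, $Q=F^{-1}$, and $b=Q(1/S)$. The tail is *rapidly varying* if $\omega<\infty$, or if $H(ct)/H(t)\to0$ as $t\to\infty$ for every $c>1$. The three extreme-value classes are as follows.

* **(P)** $H$ is regularly varying with index $-\nu$, where $\nu>1$.
* **(L)** For some positive function $a$, we have $H(t+a(t)x)/H(t)\to e^{-x}$ for every $x$ as $t\uparrow\omega$. This is the Gumbel class.
* **(B)** $\omega<\infty$, and $H(\omega-x)$ is regularly varying at $x=0$ with index $\beta>0$. We require $\gamma\equiv\beta+n/2>1$, which is automatic if $N\ge3$, and we put $a(t)=\omega-t$.

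Set $\varepsilon=1$ in class (P) and $\varepsilon=\sqrt{a(b)/b}$ in the other two. Our object is the rescaled cross-section

$$\Theta_S=\{\theta\in\mathbb R^n:(1,\varepsilon\theta)\in C_S\}.$$

To describe its limit, take a Poisson process of points $(A_i,V_i)\in\mathbb R\times\mathbb R^n$ with intensity proportional to

$$\text{(P)}\ \ (A^2+|V|^2)^{-(N+\nu)/2},\qquad \text{(L)}\ \ e^{-A-|V|^2/2},\qquad \text{(B)}\ \ (1-A-|V|^2/2)_+^{\beta-1}.$$

Normalize it to give mass one to $\{A>1\}$ in class (P), and to $\{A>0\}$ otherwise.

**Definition 2.** A nonempty finite set $I$ of indices is *leading at $\theta$* if $A_i+V_i\cdot\theta\ge A_j+V_j\cdot\theta$ whenever $i\in I$ and $j\notin I$. With $V_I=\sum_{i\in I}V_i$, the *limit shape* is

$$\mathcal E=\Big\{\theta\in\mathbb R^n:\ 0\in\operatorname{conv}\big(\{\theta\}\cup\{V_I: I\text{ leading at }\theta\}\big)\Big\}.$$

The proof that $\Theta_S$ converges to $\mathcal E$ is divided into four lemmas. The first expresses efficiency through $S-1$ risk measures. The second treats those of low rank, the third treats all the others, and the fourth describes $\mathcal E$.

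We use two facts about finite convex functions throughout. Pointwise convergence on a dense set implies locally uniform convergence and convergence of subgradients (Rockafellar 1970, Theorems 10.8 and 24.5). If the limit is coercive, the minimizers are eventually bounded and accumulate only at minimizers of the limit.

For $k<S$, let $R_k(w)$ be $\hat\mu\cdot w$ minus the average of the $k$ lowest values of $w\cdot X_s$. These functions are sublinear and nonincreasing in $k$. When $S>N$ they are almost surely positive away from zero. Fix $\alpha\in(0,1)$ with $\alpha^{-1}\int_0^\alpha Q>|\mu|$, and put

$$k_0=\lfloor\alpha S\rfloor,\qquad \Pi=\{v:\hat\mu\cdot v=\hat\mu_1\}.$$

Call $g=\sum_{k<S}\lambda_kR_k$ *admissible* if $\lambda\ge0$ and $\sum_k\lambda_k\le1$.

**Lemma 3.** *We have $w\in C_S$ if and only if $\hat\mu\in\partial g(w)$ for some admissible $g$. Moreover, with probability tending to one,*

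$$\hat\mu_1>0,\qquad \min_{|u|=1}R_{k_0}(u)>|\hat\mu|, \tag{2}$$

*and in that case the following hold.*

*(i) Every nonzero $w\in C_S$ has a positive multiple that minimizes on $\Pi$ an admissible $g$ with $g(e_1)\ge\hat\mu_1$.*

*(ii) Every minimizer on $\Pi$ of a nonzero nonnegative combination of $R_1,\dots,R_{k_0}$ belongs to $C_S$.*

*Proof.* Given $m$ as in (1), order the states so that returns increase and $m$ decreases. Put $\lambda_k=(k/S)(m_k-m_{k+1})$, with $m_{S+1}=0$. Then $\lambda_1+\dots+\lambda_S=1$. If $\bar X_k$ is the average of the first $k$ observations, the pricing equation in (1) reads

$$\hat\mu=\sum_{k<S}\lambda_k(\hat\mu-\bar X_k),$$

and $\hat\mu-\bar X_k\in\partial R_k(w)$. Conversely, every subgradient of $R_k$ at $w$ is a convex combination of such vectors over the possible sets of $k$ worst states. The corresponding combination of indicator vectors, completed by a constant, satisfies (1).

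By the law of large numbers for tail averages, $R_{k_0}(u)\to\alpha^{-1}\int_0^\alpha Q$ for each unit vector $u$. Convexity makes this uniform, which gives (2).

The relation $\hat\mu\in\partial g(w)$ says that $g(v)\ge\hat\mu\cdot v$ for all $v$, with equality at $w$. It forces $g\neq0$, so $\hat\mu\cdot w=g(w)>0$ if $w\ne0$. This proves (i).

For (ii), scale the combination $g$ so that its coefficients sum to one. At a minimizer $w$ we have $g(w)\ge R_{k_0}(w)>|\hat\mu||w|\ge\hat\mu_1$. Hence $\hat\mu_1g/g(w)$ is admissible. It dominates $\hat\mu\cdot v$ everywhere, with equality at $w$. □

We now magnify these functions around $e_1$. Put

$$f_k^S(\theta)=\frac1{\varepsilon^2}\left(\frac{R_k(1,\varepsilon\theta)}{R_k(e_1)}-1\right),\qquad f_\infty^S(\theta)=\frac{|(1,\varepsilon\theta)|-1}{\varepsilon^2}.$$

Let $T_k(\theta)$ be the average of the $k$ largest values of $A_i+V_i\cdot\theta$. The limiting functions will be

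$$\begin{aligned}
&f_k=T_k/T_k(0)-1, && f_\infty=\sqrt{1+|\theta|^2}-1 &&\text{in class (P)},\\
&f_k=T_k-T_k(0), && f_\infty=|\theta|^2/2 &&\text{in classes (L) and (B)}.
\end{aligned}$$

For fixed $k$ and bounded $\theta$, only finitely many points ever rank among the first $k$. Indeed, the $k$th largest value is bounded below, by a positive number in class (P), and the points that can exceed that bound lie in finitely many half-spaces of finite mass. Thus $f_k$ is convex and locally polyhedral. Its subdifferential at $\theta$ is a positive multiple of the convex hull of the sums $V_I$ over leading sets of size $k$.

We use Karamata's theorem and Potter's bounds as in Bingham et al. (1987). We also use the following standard properties of class (L) (see Resnick 1987). As $t\uparrow\omega$, we have $a(t)=o(t)$ and $a(t+a(t)x)\sim a(t)$. For every $\ell>0$ and all $t$ near $\omega$,

$$H(t+a(t)x)\le C_\ell(1+x)^{-\ell}H(t),\qquad x\ge0. \tag{3}$$

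**Lemma 4.** *In each class, $f_k^S(\theta)$ converges in distribution to $f_k(\theta)$, jointly for finitely many $k$ and $\theta$. Also $f^S_\infty\to f_\infty$, $\hat\mu-\mu=o_p(\varepsilon)$, and $R_k(e_1)=O_p(b)$ for each $k$.*

*Proof.* In class (P), the radius of $Z$ is regularly varying and independent of its direction. Hence $F$ is asymptotically proportional to $H$, and the points $-Z_s/b$ converge to the stated Poisson process. Therefore $R_k(1,\theta)/b$ converges jointly to $T_k(\theta)$, and the claims follow.

In the other classes, let $\kappa$ be the measure with $\kappa(x,\infty)=e^{-x}$ or $(1-x)_+^\beta$, respectively. With $a=a(b)$, write on the half-space $Z_1<0$

$$-Z=(b+ar)\,\frac{(1,\varepsilon v)}{|(1,\varepsilon v)|}.$$

Here $r$ and $v$ are independent, and $v$ has density $c_N\varepsilon^n(1+\varepsilon^2|v|^2)^{-N/2}$. The event $-Z_1>b$ means $r>(|(1,\varepsilon v)|-1)/\varepsilon^2$. This threshold tends to $|v|^2/2$ and is at least $\sqrt{1+|v|^2}-1$. Dominated convergence, using (3) in class (L), gives Berman's estimate

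$$F(b)\sim c_N\,(a(b)/b)^{n/2}H(b)\int\kappa(|v|^2/2,\infty)\,dv\qquad\text{as } b\uparrow\omega .$$

Consequently $F(t+a(t)x)/F(t)$ tends to $e^{-x}$ or $(1-x)_+^\gamma$. It follows that

$$\delta(p)\equiv a(Q(p))/Q(p)\ \text{ is regularly varying at } 0,\text{ with index } 0 \text{ in (L) and } 1/\gamma<1\text{ in (B)}. \tag{4}$$

Since $\varepsilon^2=\delta(1/S)$, we obtain $\varepsilon\sqrt S\to\infty$. The variance is finite, so $\hat\mu-\mu=o_p(\varepsilon)$.

Because $F(b)=1/S$, the law of $(r,v)$ multiplied by $S$ converges vaguely to a multiple of $\kappa\otimes dv$. Put $A=(-Z_1-b)/a$ and $V=-Z_\perp/\sqrt{ab}$, so that

$$-Z\cdot(1,\varepsilon\theta)=b+a(A+V\cdot\theta).$$

On compact sets of $(r,v)$, the pair $(A,V)$ tends uniformly to $(r-|v|^2/2,\,v)$. This map carries the limit measure to the stated intensity. Furthermore,

$$S\,P(A+V\cdot\theta>x)=S\,F\!\left(\frac{b+ax}{|(1,\varepsilon\theta)|}\right)\longrightarrow e^{-x+|\theta|^2/2}\quad\text{or}\quad(1-x+|\theta|^2/2)_+^\gamma .$$

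Translating $v$ by $\theta$ shows that this is exactly the limiting mass of the half-space, so no mass escapes. The sample points in any finite union of such half-spaces thus converge to the Poisson points there. In particular, their top-$k$ averages $T_k^S(\theta)$ converge jointly to $T_k(\theta)$. Finally, $R_k(e_1)/b\to1$ in probability, $a=\varepsilon^2b$, and

$$R_k(1,\varepsilon\theta)-R_k(e_1)=a\big(T^S_k(\theta)-T^S_k(0)\big)+\varepsilon\hat\mu_\perp\cdot\theta .$$

Dividing by $\varepsilon^2R_k(e_1)$ completes the proof. □

We turn to the remaining ranks. The sampling error of $R_k$ can exceed $\varepsilon^2$, so it is not enough to estimate its values. We estimate its slopes instead. Define

$$\Delta_K^S(\theta)=\max_{K\le k<S}\frac{R_k(e_1)}{1+R_k(e_1)}\,\big|f_k^S(\theta)-f^S_\infty(\theta)\big|.$$

**Lemma 5.** *In each class, for all $\theta$ and $\eta>0$,*

$$\lim_{K\to\infty}\limsup_{S\to\infty}P\big(\Delta^S_K(\theta)>\eta\big)=0.$$

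*For any rapidly varying tail, if we set $\varepsilon=1$, then $\Delta_1^S(\theta)\to0$ in probability.*

*Proof.* Fix a nonrandom unit vector $u$, which may depend on $S$. Write $-Z_s=y_su+z_s$ with $z_s\perp u$, and number the states so that $y_1>\dots>y_S$. Then $R_k$ has at $u$ the subgradient $R_k(u)u+\zeta_k$, where

$$\zeta_k=\frac{z_1+\dots+z_k}{k}-\frac{z_1+\dots+z_S}{S}.$$

We first show that

$$\lim_{K\to\infty}\limsup_{S\to\infty}P\Big(\max_{K\le k<S}\frac{|\zeta_k|}{1+R_k(u)}>\eta\varepsilon\Big)=0, \tag{5}$$

and that $K=1$ suffices in the second case of the lemma. The last term of $\zeta_k$ is $o_p(\varepsilon)$ and can be ignored.

Take $1<q<\min(\nu,2)$ in class (P), and $q=2$ otherwise. For a single observation $(y,z)$, put

$$\sigma(p)=\frac{E\big[\,|z|^q\mid F(y)\le p\,\big]^{1/q}}{1+Q(p)^+}.$$

In class (P), the integral of $|Z|^q$ over an event of probability $p$ is at most $Cp(1+Q(p)^+)^q$, by Karamata's theorem. Hence $\sigma$ is bounded.

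In the other cases, let $z'$ be one coordinate of $z$. The expectation of $z'(y-t)^+$ is invariant under rotations of the $(y,z')$ plane. Differentiating in the angle and summing over the coordinates gives

$$E\big[|z|^2;\,y>t\big]=n\,E\big[y(y-t)^+\big]=n\int_t^\infty(2x-t)F(x)\,dx. \tag{6}$$

If $H$ is rapidly varying, then so is $F$. When $\omega=\infty$ this follows from $F(ct)\le H(ct)$ and $F(t)\ge c'H(\sqrt c\,t)$, where $c'>0$ depends only on $c$ and $N$. Thus (6) is $o(t^2F(t))$, so $\sigma$ is bounded and $\sigma(p)\to0$ as $p\to0$.

In classes (L) and (B), expression (6) is $O(t\,a(t)F(t))$; in class (L) we use (3) for $F$. So $\sigma(p)^2=O(\delta(p))$. By (4) and Potter's bounds, there is a $\tau<1/2$ such that

$$\sigma(p)\le C\varepsilon(Sp)^\tau,\qquad 1/S\le p\le1.$$

The numbers $F(y_k)$ are uniform order statistics. For a large constant $L$, the event that $F(y_k)\le Lk/S$ for all $k$ has probability close to one, uniformly in $S$. Put $p_j=\min(1,L2^{j+1}/S)$, and let $M_j$ be the largest value of $|z_1+\dots+z_k|$ over those $k$ with $F(y_k)\le p_j$. Given the $y$'s, the $z$'s are independent and symmetric. Doob's inequality and the bound $E|\sum z_i|^q\le\sum E|z_i|^q$ therefore give

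$$EM_j\le C(Sp_j)^{1/q}\sigma(p_j)\,(1+Q(p_j)^+).$$

On the event above, if $2^j\le k<2^{j+1}$, then $y_k\ge Q(p_j)$. If also $|\hat\mu-\mu|\le1$, then $1+Q(p_j)^+\le2(1+R_k(u))$. The maximum in (5), without the ignored term, is then at most a random variable with expectation

$$C_L\sum_{j:\,2^{j+1}>K}2^{-j(1-1/q)}\sigma(p_j).$$

In each of the three classes, this is at most $C\varepsilon$ times the tail of a convergent geometric series. In the second case of the lemma, it tends to zero with $K=1$, by dominated convergence. This proves (5).

To pass from slopes to values, let $\psi=R_k+|\cdot|$. Suppose $|\zeta_k|\le\eta\varepsilon\psi(u)$. For a unit vector $u'$ at angle $\phi$ from $u$, the subgradient inequality gives

$$\psi(u')\ge\psi(u)(\cos\phi-\eta\varepsilon\sin\phi).$$

Place $J+1$ equally spaced unit vectors on the arc from $e_1$ to $u^*=(1,\varepsilon\theta)/|(1,\varepsilon\theta)|$, so that $\phi\le\varepsilon|\theta|/J$ at each step. Apply (5) at each of them, and use the last inequality in both directions along the arc. For large $J$ this yields, simultaneously for all $k\ge K$,

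$$\left|\log\frac{1+R_k(u^*)}{1+R_k(e_1)}\right|\le\varepsilon^2\Big(\frac{|\theta|^2}{J}+2\eta|\theta|\Big).$$

Since

$$\Delta_K^S(\theta)=\frac{|(1,\varepsilon\theta)|}{\varepsilon^2}\max_{K\le k<S}\frac{|R_k(u^*)-R_k(e_1)|}{1+R_k(e_1)},$$

the result follows by taking $J$ large and $\eta$ small. □

Under (2) we have $R_k(e_1)\ge\hat\mu_1$ for $k\le k_0$. Therefore

$$|f_k^S(\theta)-f_\infty^S(\theta)|\le(1+1/\hat\mu_1)\,\Delta^S_K(\theta),\qquad K\le k\le k_0. \tag{7}$$

A *mixture* is a function $\sum_{k\le\infty}p_kf_k$, where $p$ is a probability vector on $\{1,2,\dots,\infty\}$.

**Lemma 6.** *Almost surely, every mixture is coercive, and $\mathcal E$ is the set of all minimizers of mixtures. This set is compact, contains $0$, and differs from $\{0\}$. Each of its points is the unique minimizer of some mixture with finitely many terms.*

*Proof.* Apply Lemma 4 to $K\le k\le K'$, use (7) and Lemma 5, and let first $K'$ and then $K$ tend to infinity. This shows that $\sup_{k\ge K}|f_k(\theta)-f_\infty(\theta)|\to0$ in probability, and hence almost surely by monotonicity. Thus $f_k\to f_\infty$ locally uniformly, almost surely. It follows that the family of mixtures is compact under locally uniform convergence.

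Every open cone contains infinitely many $V_i$, so each $f_k$ is coercive. Since $f_k(0)=0$ and $f_k\to f_\infty$, all the $f_k$ exceed one on a common sphere. The mixtures are therefore coercive, and their minimizers form a compact set.

The gradient $\nabla f_\infty(\theta)$ is a positive multiple of $\theta$. So $\theta\in\mathcal E$ means that $0$ is in the convex hull of the compact set $\bigcup_{k\le\infty}\partial f_k(\theta)$. If so, $\theta$ minimizes a finite mixture. If not, separation gives a direction in which all the directional derivatives are below a common negative constant, and $\theta$ minimizes no mixture. Clearly $0\in\mathcal E$. Also $\nabla f_1(0)\neq0$ almost surely, so the minimizers of $f_1$ are nonzero points of $\mathcal E$.

For uniqueness, enumerate the Poisson points so that any finitely many have a joint density. Fix at most $n$ nonempty finite index sets. The map $x\mapsto\sum_ix_iV_i$ is almost surely injective on the span of their indicator vectors, because this span has dimension at most $n$. There are countably many such collections. Hence, almost surely, no positive combination of $n$ or fewer sums $V_I$ vanishes.

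Now take $\theta\in\mathcal E$, and write $0$ as a convex combination of as few of the vectors in Definition 2 as possible. If $\theta$ is among them, then $\theta$ minimizes a finite mixture with $p_\infty>0$. Otherwise there must be $n+1$ affinely independent sums $V_I$, and $0$ is interior to their convex hull. We can then give a small positive weight to $\theta$ and compensate with the other weights, again obtaining $p_\infty>0$. Such a mixture is strictly convex. □

We can now state the main result. Let $\varphi_S$ be the largest angle between $e_1$ and a nonzero element of $C_S$. Then $\cos\varphi_S$ is the smallest true Sharpe ratio on the in-sample frontier, as a fraction of the best one.

**Theorem 7.** *Under the elliptical model above, the following hold.*

*(a) $\varphi_S\to0$ in probability if and only if the tail is rapidly varying.*

*(b) In each of the classes (P), (L), and (B), with probability tending to one, all nonzero elements of $C_S$ have $w_1>0$. Moreover, $\Theta_S$ converges in distribution to $\mathcal E$ in the Hausdorff metric. In particular, $\varepsilon^{-1}\tan\varphi_S$ converges in distribution to $\max_{\theta\in\mathcal E}|\theta|$, which is almost surely positive and finite.*

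*Proof.* We begin with (b). It suffices to find, within any subsequence of sample sizes, a further subsequence along which the claim holds. By Lemmas 3–5 and Skorokhod's coupling, we can choose it and realize the samples on one probability space so that, almost surely, (2) holds eventually, $\hat\mu-\mu=o(\varepsilon)$, and

$$f_k^S(\theta)\to f_k(\theta),\qquad \lim_K\limsup_S\Delta_K^S(\theta)=0$$

for all $k$ and all rational $\theta$. The rest of the argument is deterministic.

Parametrize $\Pi$ by $\tilde w(\theta)=(c(\theta),\varepsilon\theta)$, where $c(\theta)=1-\varepsilon\hat\mu_\perp\cdot\theta/\hat\mu_1$. For a nonzero nonnegative combination $g=\sum\lambda_kR_k$, put

$$p_k=\frac{\lambda_kR_k(e_1)}{g(e_1)},\qquad h=\sum_kp_kf_k^S,\qquad \tilde h(\theta)=\frac1{\varepsilon^2}\left(\frac{g(\tilde w(\theta))}{g(e_1)}-1\right).$$

The $p_k$ sum to one, and $\tilde h$ is convex. Homogeneity gives

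$$\tilde h(\theta)=c\,h(\theta/c)+(c-1)/\varepsilon^2$$

wherever $c=c(\theta)>0$. Since $c=1+o(\varepsilon^2)$ locally uniformly, $\tilde h$ has the same locally uniform limits as $h$.

Suppose that $\tilde w(\theta_S)\in C_S$ for each $S$, and take $g$ from Lemma 3(i). Admissibility and $g(e_1)\ge\hat\mu_1$ imply

$$\sum_{k\ge K}p_k|f_k^S-f_\infty^S|\le\frac{\sum_k\lambda_k(1+R_k(e_1))}{g(e_1)}\,\Delta_K^S\le(1+1/\hat\mu_1)\,\Delta_K^S. \tag{8}$$

Pass to a subsequence along which each $p_k$ converges, and assign the missing mass to $k=\infty$. By (8), $h$ converges to a mixture at rational points, and hence locally uniformly. The same is then true of $\tilde h$, which $\theta_S$ minimizes. By Lemma 6, the sequence $\theta_S$ is bounded and accumulates only in $\mathcal E$.

Conversely, let $\theta\in\mathcal E$ be the unique minimizer of a finite mixture. Form its sample version, replacing $f_k$ by $f_k^S$ and $f_\infty$ by $f^S_{k_0}$. By (7), this converges to the mixture. The minimizers of the corresponding $\tilde h$ converge to $\theta$, and they give elements of $C_S$ by Lemma 3(ii).

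Thus $\{\theta:\tilde w(\theta)\in C_S\}\to\mathcal E$ in the Hausdorff metric. By Lemma 3(i), this set accounts for every ray of $C_S$. Since $c\to1$ uniformly on it, (b) follows.

For sufficiency in (a), set $\varepsilon=1$ and use (8) with $K=1$. By Lemma 5, the only possible limit of $\tilde h$ is $\sqrt{1+|\theta|^2}-1$, whose only minimizer is zero. Lemma 3(ii) ensures that $C_S\ne\{0\}$.

For necessity, suppose that $H(ct_j)\ge\eta H(t_j)$ for some $c>1$, $\eta>0$, and $t_j\to\infty$. Take $S=\lceil1/H(t_j)\rceil$. Choose a spherical cap $\Gamma$ whose closure avoids $e_1$, and an open cone $\mathcal U$ around $e_1$, such that $u\cdot v>|v|/c$ for all $u\in\Gamma$ and $v\in\mathcal U$. With probability bounded away from zero, exactly one observation $Z_*$ has norm above $t_j$, this norm exceeds $ct_j$, and $-Z_*/|Z_*|\in\Gamma$.

On that event, $Z_*$ is the worst state of every portfolio in $\mathcal U$. So $R_1$ is linear on $\mathcal U$, with gradient $-Z_*+\hat\mu-\mu$. When $\hat\mu$ is close to $\mu$, this gradient is not parallel to $\hat\mu$. The minimizers of $R_1$ on $\Pi$ then lie outside $\mathcal U$, and they belong to $C_S$ by Lemma 3(ii). Hence $\varphi_S$ does not tend to zero in probability. □

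The table gives the scale for some familiar distributions.

| Returns | Class | Order of $\tan\varphi_S$ |
|---|---|---|
| Student, $\nu>1$ degrees of freedom | (P) | $1$ |
| Normal | (L) | $(\log S)^{-1/2}$ |
| Uniform on an ellipsoid | (B) | $S^{-1/(N+1)}$ |

By (4), convergence is slower than every power of $S$ throughout class (L), and slower than $S^{-1/2}$ throughout class (B). For comparison, the sample tangency portfolio converges at rate $S^{-1/2}$ whenever fourth moments are finite.

## 3. Further Issues

### 3.1. The Chance That a Given Portfolio Is Efficient

Hausdorff convergence does not by itself determine whether a fixed point belongs to the set, but here it can be supplemented to do so.

**Corollary 8.** *In each of the three classes, and for each $\theta\ne0$,*

$$P\big((1,\varepsilon\theta)\in C_S\big)\longrightarrow\pi(\theta)\equiv P(\theta\in\mathcal E).$$

*In class (L),*

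$$\pi(\theta)=P\big(0\in\operatorname{conv}\{\theta,Y_1,Y_2,\dots\}\big),$$

*where $Y_k$ is a random walk with independent $\mathcal N(\theta,I_n)$ steps. If also $N=2$, then, with $\Phi$ the standard normal distribution function,*

$$\pi(\theta)=1-\exp\Big(-\sum_{k\ge1}\frac{\Phi(-|\theta|\sqrt k)}{k}\Big).$$

*Proof.* Use the coupling in Theorem 7. If $\theta\notin\mathcal E$, then eventually $\theta\notin\Theta_S$.

Almost surely there are no ties at $\theta$, so every $f_k$ is differentiable there and the leading sets are nested. As in Lemma 6, any $n$ of the vectors in Definition 2 are then almost surely linearly independent. If $\theta\in\mathcal E$, the origin is therefore interior to the convex hull of $n+1$ of the gradients $\nabla f_k(\theta)$, $k\le\infty$. Let $\theta_S\to\theta$ be such that $\tilde w(\theta_S)$ is proportional to $(1,\varepsilon\theta)$. The subgradients at $\theta_S$ of the corresponding sample functions $\tilde h$ converge to these gradients, so eventually they surround the origin too. Lemma 3(ii) then gives $\theta\in\Theta_S$.

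In class (L), substituting $A'=A+V\cdot\theta$ makes the intensity proportional to $e^{-A'}e^{-|V-\theta|^2/2}$. So the $V_i$, listed in decreasing order of $A'_i$, are independent $\mathcal N(\theta,I_n)$ vectors. For $N=2$ and $\theta>0$, the origin lies outside the hull exactly when all $Y_k>0$. This has probability $\exp(-\sum_kP(Y_k\le0)/k)$ (Spitzer 1956). The case $\theta<0$ is symmetric. □

For example, with two risky assets and normal returns, a portfolio at angle $(2\log S)^{-1/2}$ from the tangency portfolio is in-sample efficient with limiting probability $\pi(1)\approx0.20$.

### 3.2. Power Tails Without Ellipticity

Now let $X$ be any vector with a finite mean $\mu\ne0$ that is *regularly varying in all directions*. This means that, for some $b=b_S\to\infty$, the measures $S\,P(X/b\in\cdot)$ converge away from the origin to a homogeneous measure $\Lambda$ that has full support and is finite outside every neighborhood of the origin. Class (P) is an example.

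**Theorem 9.** *Under this assumption, $\liminf_SP(\mathcal K\subset C_S)>0$ for every compact set $\mathcal K\subset\{w:\mu\cdot w>0\}$. Almost surely, every such set is contained in $C_S$ for infinitely many $S$.*

*Proof.* Let $v_1,\dots,v_N$ be the vertices of a simplex in $\mu^\perp$ centered at the origin, and put $v_0=0$. For small $\eta>0$, define

$$x_k=-(N+1-k)\mu+\eta(v_k-v_{k-1}),\qquad k=1,\dots,N.$$

The partial sums of these vectors form a basis, and the total of the partial sums is a negative multiple of $\mu$. Also $w\cdot x_1<\dots<w\cdot x_N<0$ on $\mathcal K$. Hence there are small disjoint balls $B_k$ around the $x_k$, and constants $r,C>0$, with the following property. Whenever $x_k'\in B_k$ for all $k$ and $\hat\mu$ is close to $\mu$,

$$w\cdot x_1'<\dots<w\cdot x'_N<-r|w|\ \text{ on }\mathcal K,\qquad -\hat\mu=\sum_kd_k(x'_1+\dots+x'_k)\ \text{ with } 0<d_k\le C.$$

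We may take the boundaries of the balls to be $\Lambda$-null.

Fix any $L>0$. Consider the event that each ball $LbB_k$ contains exactly one observation, and that all other observations have norm at most $Lbr$. Its probability tends to

$$e^{-\Lambda\{|x|>Lr\}}\prod_k\Lambda(LB_k)>0.$$

On this event, with $\hat\mu$ close to $\mu$, give the observation in $LbB_j$ the weight $1+(S/(Lb))\sum_{k\ge j}d_k$, and give all other observations weight one. After division by their mean, these weights satisfy (1) for every $w\in\mathcal K$. This proves the first claim.

The event that $\mathcal K\subset C_S$ infinitely often has positive probability and is invariant under finite permutations of the observations. By the Hewitt–Savage zero-one law it has probability one. Countably many compact sets exhaust the open half-space, which finishes the proof. □

### 3.3. The Role of the Constant $D$

The antimonotonicity constraints of Longarela (2016) contain a large constant $D$. With $m$ scaled as in (1), they impose $\max_sm_s-\min_sm_s\le D$. Any $D\ge S$ gives the exact frontier. Our proofs also show what a smaller value does.

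**Corollary 10.** *Add this bound to (1), with $D=D_S\to\infty$. If $D=o(S/b)$, then in each of the three elliptical classes $\Theta_S$ converges in probability to $\{0\}$. If $\liminf Db/S>0$, then Theorem 9 remains true.*

*Proof.* In the proof of Lemma 3, the bound becomes $\sum_{k<S}\lambda_kS/k\le D$. If $D=o(S/b)$, the weights in (8) satisfy

$$p_k\le\frac{kD}{S}\,\frac{R_k(e_1)}{\hat\mu_1}\to0$$

in probability for every fixed $k$. So the only limiting mixture is $f_\infty$. The set is nonempty with probability tending to one, since the minimizers of $R_{k_0}$ require only $D\ge S/k_0$. For the second claim, the weights in Theorem 9 have range at most $NCS/(Lb)$, which is below $D$ when $L$ is large. □

## 4. Conclusions

With elliptical returns in any of the three classes, the first-order error of the in-sample SSD-efficient frontier is governed by the worst few observations. In standardized coordinates its limiting law depends only on the number of assets and the type of tail. An optimization that is free to choose any portfolio on this frontier is also free to exploit that error, and under power tails more data do not remove it.

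Our limit theorem holds for a fixed number of assets, independent observations, and the part of the frontier where no portfolio constraint binds. It remains to find the limit on the faces of a general polytope and for nonelliptical returns. The behavior of frontiers computed from pseudosamples is also open, since resampling repeats or omits precisely the observations that determine the limit.
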